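# A Short Regret Analysis of Prior-independent Dynamic Auctions for a Value-maximizing Buyer

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng and Zhang [2021] gave a prior-independent dynamic mechanism for selling to an impatient value-maximizing buyer with return on investment (ROI) constraints. They proved that over $T$ stages, with probability $1-O(1/T)$, it earns the first-best revenue up to $O(T^{2/3}\log T)$. We give a short, elementary proof of this theorem for the same mechanism under the same assumptions. The proof uses no Wasserstein distance, no couplings, and no characterization of the buyer's best response. Its only outside tools are the inequalities of Markov, Cauchy–Schwarz and Hoeffding–Azuma.

## 1 Introduction

Many advertisers leave their bidding to algorithms that acquire as much value as an ROI target permits. A seller who knows the target and the value distribution of such a buyer can earn the first-best revenue, as if she could see every value [Balseiro et al., 2021]. Deng and Zhang [2021] showed that when the buyer is impatient, the seller can do almost as well without knowing the distribution. Their mechanism first collects bids in auctions that penalize misreporting, and then posts prices computed from those bids.

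The mechanism is simple, but its analysis takes nine lemmas built around the Wasserstein distance between the true and estimated distributions. Bounding that distance involves a convergence theorem for empirical measures [Boissard and Le Gouic, 2014], McDiarmid's inequality, and a Bernstein-type inequality for supermartingales. Turning the bound into revenue involves solving the buyer's single-stage problem and two coupling arguments.

### 1.1 Our results

We prove the theorem of Deng and Zhang (Theorem 1 below) with three short lemmas, each resting on one observation.

- **One deviation controls all misreports.** Comparing the buyer's strategy with a single alternative shows that her *total* squared misreport, outside the last few exploration stages, has expectation at most $1/T$. Markov's inequality then gives a high-probability bound, however adaptive the bids are.
- **Only $2T$ numbers need to be learned.** Empirical sale probabilities are multiples of one over the sample size. It therefore suffices to estimate $\mathbb E[\max\{v-s,0\}]$ at no more than $2T$ points $s$, all fixed in advance.
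- **The best response need not be computed.** It suffices to exhibit one affordable threshold rule, because an optimal buyer buys at least as often as any such rule.

The original mechanism also runs some buffer stages whose bids it discards. The proof shows that for a fixed discount factor these stages can be removed, so the seller need not know the discount factor.

### 1.2 Related work

The closest work is Deng and Zhang [2021], and we know of no other proof of their theorem. Besides the model and the mechanism, we keep two of their ideas: a misreport costs at least its square (their Lemma 1), and the price reduction should preserve the empirical sale probability (their Lemma 8). Both facts are proved here from scratch. Deng, Mirrokni and Zhang [2022] obtain a constant-factor revenue guarantee with several value maximizers. Golrezaei et al. [2021] learn prices for a buyer with budget and ROI constraints, competing with the best fixed price in a finite set.

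Our techniques also have precedents. Weighing the cost of all lies in a learning phase against the discounted future follows the approach of Amin et al. [2013, 2014] for utility maximizers. Inequality (4) below is an instance of the variational formula for conditional value-at-risk [Rockafellar and Uryasev, 2000], which Brown [2007] used to derive concentration bounds. The last step of Lemma 3 is the exchange argument of Neyman and Pearson [1933]. None of these results is assumed.

## 2 Preliminaries

**Dynamic mechanisms.** There are $T\ge 3$ stages. The buyer's values $v_1,\dots,v_T$ are independent draws from a non-atomic distribution $\mathcal D$ on $[0,1]$, which the seller does not know. In stage $t$ the buyer bids $b_t\ge0$, a measurable function of $v_1,\dots,v_t$. From the bids so far, the mechanism determines an allocation $x_t\in[0,1]$ and a payment $p_t\ge0$. We write $\mathbb E_t$ for expectation given $v_1,\dots,v_{t-1}$, and $z_+=\max\{z,0\}$. Logarithms are natural.

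**Buyer's incentives and behavior.** Fix public ROI targets $\tau_t\ge1$ and a discount factor $\lambda\in(0,1)$. A strategy is *feasible* if
$$\mathbb E_t[x_tv_t-\tau_tp_t]\ge0$$
for every stage and every history. The buyer plays any feasible strategy that maximizes $\mathbb E\sum_t\lambda^tx_tv_t$. As in the original theorem, asymptotic notation treats $\lambda$ as a constant.

**First-best revenue and seller's goal.** A unit costs $c_t\in[0,1]$ to produce in stage $t$, so the seller's revenue is $R_t=p_t-c_tx_t$. Let
$$g(s)=\mathbb E_{v\sim\mathcal D}[(v-s)_+].$$
The first-best benchmark is $\mathrm{OPT}(\mathcal D)=\sum_t\mathrm{OPT}_t$, where
$$\mathrm{OPT}_t=\mathbb E_{v\sim\mathcal D}[(v/\tau_t-c_t)_+]=g(\tau_tc_t)/\tau_t .$$

**Concentration.** We use the Hoeffding–Azuma inequality in the following form [Cesa-Bianchi and Lugosi, 2006, Lemma A.7]. Let $Z_1,\dots,Z_n\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$, and let $M=\sum_i(Z_i-\mathbb E[Z_i\mid\mathcal F_{i-1}])$. For $a>0$, each of the events $M>a$ and $M<-a$ has probability at most $e^{-2a^2/n}$.

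## 3 The Mechanism

Figure 1 restates the mechanism.

> 1. Set $\varepsilon=T^{-1/3}$, $T_1=\Theta(\varepsilon^{-2}\log T)$, $T_2=\Theta\big(\log((1-\lambda)\varepsilon^2)/\log\lambda\big)$, and $N=T_1+T_2$.
> 2. *Exploration.* In each stage $t\le N$, replace $b_t$ by $\min\{b_t,1\}$, allocate $x_t=b_t$, and charge $p_t=b_t^2/\tau_t$.
> 3. Form the empirical distribution $\hat{\mathcal D}$ of $b_1,\dots,b_{T_1}$.
> 4. *Exploitation.* In each stage $t>N$, set
> $$\pi_t=\Pr_{v\sim\hat{\mathcal D}}[v\ge\tau_tc_t],\qquad q_t=\mathbb E_{v\sim\hat{\mathcal D}}[v/\tau_t\mid v\ge\tau_tc_t]-\frac{\varepsilon}{\pi_t},$$
> and offer the whole item at price $\max\{q_t,c_t\}$. A bid $b_t\ge\tau_tc_t$ accepts. Otherwise $x_t=p_t=0$.

Figure 1: The mechanism of Deng and Zhang [2021].

Two boundary cases need conventions. If $\pi_t=0$, we take $q_t=c_t$. If $c_t=0$, we read a zero bid as a refusal, so that every offer can be declined, as the original analysis also assumes.

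Let $m$ be the least integer with $\lambda^m/(1-\lambda)\le1/T$. The lemmas below need only that
$$T_1\ge16\,\varepsilon^{-2}\log T\qquad\text{and}\qquad m-T_2\le\varepsilon T_1/4. \tag{1}$$
The first condition is weaker than what the original proof requires of $T_1$. The second holds for all large $T$ and any $T_2\ge0$, since $m=O(\log T)$ while $\varepsilon T_1/4\ge4T^{1/3}\log T$. It holds for *all* $T$ and $\lambda$ if the constant in $T_2$ is at least $3/2$, since then $T_2\ge m$.

## 4 Analysis of the Mechanism

Fix an optimal strategy of the buyer and assume (1). In the three lemmas we also assume $N<T$.

### 4.1 The Exploration Phase

We first show that the collected bids are close to the values on average.

**Lemma 1.** *With probability at least $1-1/T$,*
$$\frac1{T_1}\sum_{t\le T_1}|v_t-b_t|\le\frac\varepsilon2 .$$

*Proof.* For $t\le N$, the ROI constraint gives $\mathbb E[b_t^2]\le\mathbb E[b_tv_t]$, and hence $\mathbb E[(v_t-b_t)^2]\le\mathbb E[v_t^2-b_tv_t]$.

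The buyer could bid truthfully through stage $N$ and decline every later offer. This strategy is feasible and earns $\sum_{t\le N}\lambda^t\,\mathbb E[v_t^2]$. Her actual strategy earns at least as much, and it earns at most $\sum_{t\le N}\lambda^t\,\mathbb E[b_tv_t]+\sum_{t>N}\lambda^t$. Therefore
$$\sum_{t\le N}\lambda^t\,\mathbb E[(v_t-b_t)^2]\le\sum_{t>N}\lambda^t\le\frac{\lambda^N}{1-\lambda}\le\frac{\lambda^{N-m}}{T}. \tag{2}$$

Let $I$ be the set of stages $t\le\min\{T_1,N-m\}$. Since $\lambda^t\ge\lambda^{N-m}$ on $I$, (2) shows that $\sum_{t\in I}(v_t-b_t)^2$ has expectation at most $1/T$. By Markov's inequality, this sum is at most $1$ with probability at least $1-1/T$. In that case, Cauchy–Schwarz and (1) give
$$\sum_{t\in I}|v_t-b_t|\le\sqrt{T_1}\le\varepsilon T_1/4 .$$
At most $(m-T_2)_+\le\varepsilon T_1/4$ of the first $T_1$ stages lie outside $I$, and each contributes at most $1$. $\square$

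Next we list what the seller has to learn. Since $\mathcal D$ is non-atomic, for each $k=1,\dots,T_1$ we can fix $\theta_k\in[0,1]$ with $\Pr_{v\sim\mathcal D}[v\ge\theta_k]=k/T_1$. Let
$$S=\{\tau_1c_1,\dots,\tau_Tc_T\}\cup\{\theta_1,\dots,\theta_{T_1}\},\qquad \hat g(s)=\mathbb E_{v\sim\hat{\mathcal D}}[(v-s)_+].$$
The set $S$ is deterministic and has at most $2T$ elements. Let $G$ be the event that $|\hat g(s)-g(s)|\le\varepsilon$ for all $s\in S$. This event is determined by $v_1,\dots,v_{T_1}$.

**Lemma 2.** $\Pr[G]\ge1-2/T$.

*Proof.* For $s\in S$, the variables $(v_t-s)_+$ are independent, lie in $[0,1]$, and have mean $g(s)$. By Hoeffding–Azuma and a union bound, their average over $t\le T_1$ is within $\varepsilon/2$ of $g(s)$ for every $s\in S$, except with probability at most
$$4Te^{-T_1\varepsilon^2/2}\le4T^{-7}\le1/T.$$
On the event of Lemma 1, replacing each $v_t$ by $b_t$ moves these averages by at most $\varepsilon/2$, because $v\mapsto(v-s)_+$ is $1$-Lipschitz. $\square$

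### 4.2 The Exploitation Phase

The price $q_t$ would earn nearly $\mathrm{OPT}_t$ if the item sold with probability $\pi_t$. We show that the buyer can afford the top $\pi_t$ fraction of her values, and deduce that she buys at least that often.

**Lemma 3.** *For each $t>N$, almost surely on $G$,*
$$\mathbb E_t[R_t]\ge\mathrm{OPT}_t-2\varepsilon.$$

*Proof.* The price is at least $c_t$, so $R_t\ge0$ and we may assume $\mathrm{OPT}_t>2\varepsilon$. Condition on a history in $G$, and put $s=\tau_tc_t$. Since $\tau_t\ge1$, we have $\hat g(s)/\tau_t\ge\mathrm{OPT}_t-\varepsilon>0$. Thus $\pi_t>0$, and the definition of $q_t$ gives
$$\pi_t(q_t-c_t)=\hat g(s)/\tau_t-\varepsilon\ge\mathrm{OPT}_t-2\varepsilon>0. \tag{3}$$
So the price is $q_t$ and $R_t=(q_t-c_t)x_t$. By (3), it remains to show that $\mathbb E_t[x_t]\ge\pi_t$.

Write $\pi_t=k/T_1$ and $\theta=\theta_k$. Consider the purchase rule $y=\mathbb I[v_t\ge\theta]$, for which $\mathbb E_t[y]=\pi_t$. It satisfies the ROI constraint, because
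$$
\begin{aligned}
\mathbb E_t[v_ty]=\theta\pi_t+g(\theta)
&\ge\theta\pi_t+\hat g(\theta)-\varepsilon\\
&\ge\mathbb E_{v\sim\hat{\mathcal D}}\big[v\,\mathbb I[v\ge s]\big]-\varepsilon\\
&\ge\tau_tq_t\pi_t .
\end{aligned}\tag{4}
$$
The first inequality uses $G$. The second uses $(v-\theta)_+\ge(v-\theta)\,\mathbb I[v\ge s]$. The third uses the definition of $q_t$ and $\tau_t\ge1$.

The bid $b_t$ affects no other stage, so $\mathbb E_t[v_tx_t]\ge\mathbb E_t[v_ty]$ almost surely on $G$. Otherwise, switching to $y$ on the histories where this fails, and keeping all other bid functions, would be feasible and strictly better. Hence
$$\theta\,\mathbb E_t[x_t-y]\ge\mathbb E_t[(\theta-v_t)(x_t-y)]=\mathbb E_t\big[|\theta-v_t|\cdot|x_t-y|\big], \tag{5}$$
where the equality holds because the two factors never have opposite signs.

Suppose $\mathbb E_t[x_t]<\pi_t$. Then the left side of (5) is at most $0$. The right side is positive, since $x_t\ne y$ with positive probability and $v_t\ne\theta$ almost surely. This is a contradiction. $\square$

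### 4.3 Putting Everything Together

**Theorem 1** (Deng and Zhang [2021]). *For every non-atomic $\mathcal D$ and every optimal strategy of the buyer, with probability at least $1-3/T$, the mechanism in Figure 1 with parameters satisfying (1) earns*
$$\sum_{t\le T}R_t\ \ge\ \mathrm{OPT}(\mathcal D)-2N-2\varepsilon T-\sqrt{T\log T}\ =\ \mathrm{OPT}(\mathcal D)-O(T^{2/3}\log T).$$

*Proof.* In every stage $R_t\ge-1$ and $\mathrm{OPT}_t\le1$, so exploration loses at most $2N$ against the benchmark. This also settles the case $N\ge T$.

For $t>N$ the price lies in $[c_t,1]$, so $R_t\in[0,1]$. By Hoeffding–Azuma, with probability at least $1-T^{-2}$,
$$\sum_{t>N}R_t\ge\sum_{t>N}\mathbb E_t[R_t]-\sqrt{T\log T}.$$
By Lemmas 2 and 3, with probability at least $1-2/T$, the sum on the right is at least $\sum_{t>N}\mathrm{OPT}_t-2\varepsilon T$. A union bound gives the inequality. Finally, $N=O(T^{2/3}\log T)$ and $\varepsilon T=T^{2/3}$. $\square$

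**Remark (mass points).** Non-atomicity is a standing assumption of Deng and Zhang, who note that mass points call for randomized bidding. In that setting, take $\theta_k$ to be a quantile and let $y$ randomize at $\theta$ so that $\mathbb E_t[y]=\pi_t$. Then (4) and (5) are unchanged, and (5) still gives $\mathbb E_t[x_t]\ge\pi_t$ unless $\theta=0$ is itself a mass point. In that case $y$ collects all the value and is optimal, so the conclusion holds provided the buyer breaks ties toward buying more often.

## 5 Conclusion

The regret bound follows from two comparisons: with truthful bidding during exploration, and with one threshold rule during exploitation. The proof allows $T_2=0$ for fixed $\lambda$, and the mechanism then does not depend on $\lambda$.

Deng and Zhang ask whether the exponent $2/3$ is optimal. We leave this open for mechanisms that, like theirs, let the buyer walk away in every stage. A lower bound will need some such restriction. Their formal model asks only that a feasible strategy exist, and under that requirement alone constant regret is possible.

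**Proposition 1.** *There is a prior-independent mechanism under which bidding zero throughout is feasible, and which almost surely earns at least $\mathrm{OPT}(\mathcal D)-3-\sum_{t\ge3}t^2\lambda^{t-2}$.*

This side observation is independent of Theorem 1 and is proved in the appendix. Its mechanism binds the buyer to future two-part tariffs [Oi, 1971] in exchange for an early reward. It resembles the loans that Deng, Mao, Sivan and Wang [2021] rule out for impatient utility maximizers.

## References

K. Amin, A. Rostamizadeh, and U. Syed. Learning prices for repeated auctions with strategic buyers. *NIPS*, 2013.

K. Amin, A. Rostamizadeh, and U. Syed. Repeated contextual auctions with strategic buyers. *NIPS*, 2014.

S. Balseiro, Y. Deng, J. Mao, V. Mirrokni, and S. Zuo. The landscape of auto-bidding auctions: Value versus utility maximization. *EC*, 2021.

E. Boissard and T. Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Annales de l'IHP, Probabilités et Statistiques*, 2014.

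D. B. Brown. Large deviations bounds for estimating conditional value-at-risk. *Operations Research Letters*, 2007.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Y. Deng, J. Mao, B. Sivan, and K. Wang. Optimal pricing schemes for an impatient buyer. arXiv:2106.02149, 2021.

Y. Deng, V. Mirrokni, and H. Zhang. Posted pricing and dynamic prior-independent mechanisms with value maximizers. *NeurIPS*, 2022.

Y. Deng and H. Zhang. Prior-independent dynamic auctions for a value-maximizing buyer. *NeurIPS*, 2021.

N. Golrezaei, P. Jaillet, J. C. N. Liang, and V. Mirrokni. Learning to price against a budget and ROI constrained buyer. arXiv:2107.07725, 2021.

J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A*, 1933.

W. Y. Oi. A Disneyland dilemma: Two-part tariffs for a Mickey Mouse monopoly. *Quarterly Journal of Economics*, 1971.

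R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

## A Omitted Proofs

*Proof of Proposition 1.* Through a fixed enumeration, the first bid names fees $f_3,\dots,f_T\in\{0,1/T,\dots,1\}$, with the zero bid naming zero fees. Nothing is traded in stage 1. Stage 2 gives the buyer $x_2=\sum_{t\ge3}f_t/t^2\le1$ for free. Each stage $t\ge3$ allocates $x_t=\min\{b_t,1\}$ and charges $p_t=f_t+c_tx_t$, so $R_t=f_t$. Bidding zero throughout is feasible.

Fix $t\ge3$. Let $f_t^*$ be $\mathrm{OPT}_t$ rounded down to a multiple of $1/T$, and let $\mu=\mathbb E_{v\sim\mathcal D}[v]>0$. Consider the event $f_t<f_t^*-t^2\lambda^{t-2}$, which depends only on $v_1$. On this event the buyer could raise $f_t$ to $f_t^*$ and take $x_t=\mathbb I[v_t\ge\tau_tc_t]$, keeping her other fees and bids. This is feasible, because
$$\mathbb E_t[x_tv_t-\tau_tp_t]=\tau_t(\mathrm{OPT}_t-f_t^*)\ge0.$$
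Given $v_1$, the change gains more than $\lambda^2\cdot\lambda^{t-2}\mu=\lambda^t\mu$ in stage 2 and loses at most $\lambda^t\mu$ in stage $t$. By optimality, the event has probability zero.

Thus $R_t\ge\mathrm{OPT}_t-1/T-t^2\lambda^{t-2}$ almost surely. Summing over $t\ge3$ and using $\mathrm{OPT}_1+\mathrm{OPT}_2\le2$ proves the claim. $\square$
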